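# Smooth Solution Maps Are Not Enough: Noise-Free Bi-level Optimization without a Hessian Lipschitz Bound Needs $\tilde\Omega(\epsilon^{-4})$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation is a standard way to compute hypergradients in bi-level optimization. With exact derivatives it finds an $\epsilon$-stationary point in $\tilde O(\epsilon^{-2})$ queries, provided the inner loss is strongly convex and has a Lipschitz Hessian. The analysis of iDARTS replaces the Hessian condition by a Lipschitz condition on the Jacobian of the solution map, which keeps the outer objective equally smooth. We show that this replacement squares the complexity, up to logarithms. In outer dimension $d\ge\epsilon^{-4}$, every randomized algorithm needs $\Omega(\epsilon^{-4}/\log(1/\epsilon))$ queries. This holds even if the inner variable is a scalar and the oracle returns exact values, gradients, and both second derivatives in the implicit gradient formula. A first-order method matches the bound up to logarithms of $1/\epsilon$ and the dimensions. For the same $d$, deterministic algorithms need $\Omega(d\epsilon^{-2})$ queries. If the Hessian is also $\rho$-Lipschitz, with $\epsilon^{-3}\le\rho\le\exp(\epsilon^{-2}/\log(1/\epsilon))$, the complexity is $\Theta(\epsilon^{-2}\log\rho)$, and full-batch iDARTS attains it.

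## 1. Introduction

Bi-level optimization underlies hyperparameter tuning (Lorraine et al., 2020) and differentiable architecture search (Liu et al., 2019). An inner problem fits weights $w$ for given parameters $\alpha$, and an outer problem improves $\alpha$ along the hypergradient. The iDARTS method (Zhang et al., 2021) takes $T$ inner steps and then evaluates the implicit gradient formula with a Neumann series truncated at order $K$.

The analysis of iDARTS has an unusual feature. Most of the literature assumes that the inner Hessian is Lipschitz and deduces that the solution map $w^*(\alpha)$ is smooth. Zhang et al. assume smoothness of $w^*$ directly. Their convergence theorem is asymptotic, and its proof evaluates derivatives at the exact inner solution. One might expect the usual $\tilde O(\epsilon^{-2})$ rate to follow for full batches, since the outer objective is smooth and both the inner solver and the Neumann series converge geometrically.

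This paper shows that no algorithm has that rate under these assumptions. We build an inner loss whose mixed derivative behaves like a noisy sample of the hypergradient at every scale that the algorithm can reach. A problem with no sampling noise then costs as much, up to logarithms, as stochastic nonconvex optimization.

Our contributions are the following. They hold for small $\epsilon$ under the normalized Assumptions 1 and 2 below. Here $d$ and $p$ are the outer and inner dimensions, and $\rho\in[\epsilon^{-3},\infty]$ bounds the Lipschitz constant of the inner Hessian. The setting of iDARTS is $\rho=\infty$.

- For $d\ge\epsilon^{-4}$, randomized algorithms need $\Omega\big(\epsilon^{-2}\min\{\log\rho,\ \epsilon^{-2}/\log(1/\epsilon)+\log d\}\big)$ exact queries.
- For $d\ge\epsilon^{-3}$, deterministic algorithms need $\Omega(\epsilon^{-2}\min\{\log\rho,d\})$ queries. This covers full-batch iDARTS with any choice of $T$, $K$ and learning rates.
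- We give nearly matching upper bounds. The randomized bounds differ by a factor $O(\log^2(1/\epsilon))$ when $p$ is polynomial in $1/\epsilon$. The deterministic bounds differ by $O(\log d)$.

## 2. Preliminaries: Bi-level Optimization and Exact Oracles

For $w\in\mathbb R^p$ and $\alpha\in\mathbb R^d$, the problem is
$$\min_\alpha\ F(\alpha)=\mathcal L_2(w^*(\alpha),\alpha),\qquad w^*(\alpha)=\arg\min_w\mathcal L_1(w,\alpha).$$
The implicit function theorem gives
$$\nabla F=\nabla_\alpha\mathcal L_2-\nabla^2_{\alpha w}\mathcal L_1\,[\nabla^2_{ww}\mathcal L_1]^{-1}\nabla_w\mathcal L_2\qquad\text{at }(w^*(\alpha),\alpha).\tag{1}$$

A *query* is any point $(w,\alpha)$. The response consists of the exact values and gradients of both losses and the full matrices $\nabla^2_{ww}\mathcal L_1$ and $\nabla^2_{\alpha w}\mathcal L_1$. An algorithm chooses its queries and its output as measurable functions of the earlier responses and a random seed. Computation is free, so inverting the Hessian costs nothing.

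An output $\hat\alpha$ is successful if $\|\nabla F(\hat\alpha)\|\le\epsilon$. Let $\mathsf R$ be the least number of queries with which a randomized algorithm succeeds with probability at least $2/3$ on every instance in the class of Section 4. Let $\mathsf D$ be the corresponding number for deterministic algorithms.

Norms are Euclidean or operator norms, $D^a$ is the derivative of order $a$, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. Hypergradient Complexity: From Lipschitz Hessians to Smooth Solution Maps

**Upper bounds.** With a Lipschitz inner Hessian and exact oracles, $\tilde O(\epsilon^{-2})$ queries suffice for implicit differentiation (Ji et al., 2021, building on Ghadimi & Wang, 2018). The same holds for penalty methods (Chen, Ma & Zhang, 2025, building on Kwon et al., 2023). These analyses use the Hessian condition twice: to make $F$ smooth, and to make derivatives near $w^*$ resemble those at $w^*$. The assumptions of iDARTS retain only the first consequence.

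**Lower bounds.** Smooth single-level problems need $\Omega(\epsilon^{-2})$ exact queries (Carmon et al., 2020) and $\Omega(\epsilon^{-4})$ stochastic ones (Arjevani et al., 2023). For noise-free bi-level problems with a strongly convex inner loss, Ji (2025) and Chen, Ji & Zhang (2025) add powers of the condition number to $\epsilon^{-2}$. Bounds of order $\epsilon^{-6}$ are known, but they rely on oracle noise (Kwon et al., 2024; Gu et al., 2026; Zhang et al., 2026). The hardness results of Chen, Xu & Zhang (2024) drop strong convexity. The $\Omega(d\epsilon^{-2})$ bounds of Xia & Yuan (2026) and Peng et al. (2026) concern oracles that do not return a full gradient at unit cost. We know of no earlier lower bound above $\epsilon^{-2}$ with exact derivatives, a smooth $F$ and a well-conditioned inner problem.

**Techniques.** Our chain of hidden directions and its radial compression adapt those of Carmon et al. (2020). Perturbing only the current link is an idea of Arjevani et al. (2023). Kwon et al. (2024) place such a chain in a scalar solution map. Our deterministic adversary selects directions in the same way as that of Peng et al. (2026), and the hidden digits are a variant of the bisection argument of Nemirovski & Yudin (1983).

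The new difficulty is that the perturbation must be the gradient of one fixed, uniformly small function. An algorithm could therefore try to cancel it by combining nearby queries. We rule this out with a Gaussian field whose covariance is the square of a kernel. That choice is inspired by the lower bound of Vybíral (2020) for numerical integration, although we do not use his theorem.

## 4. Query Complexity under a Smooth Solution Map

We use the assumptions of iDARTS with normalized constants. We also require joint smoothness and global strong convexity, which only strengthens the lower bounds. Both losses are $C^2$.

**Assumption 1.** $\mathcal L_2$ is bounded below, $\|\nabla\mathcal L_2\|\le2$, $\|\nabla^2\mathcal L_2\|\le2$, and $F(0)-\inf F\le1$.

**Assumption 2.**

1. $\|\nabla^2\mathcal L_1\|\le2$ and $\nabla^2_{ww}\mathcal L_1\succeq\frac12I$.
2. $\|w^*(0)\|\le1$, and both $w^*$ and $Dw^*$ are $1$-Lipschitz.
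3. $\nabla^2\mathcal L_1$ is $\rho$-Lipschitz. The value $\rho=\infty$ imposes no condition.

We first construct the hard instances, then state the lower bounds, and finally give the algorithms. All proofs are in Appendix A.

### 4.1. An Inner Loss That Reveals Its Solution Gradually

Let $w\in\mathbb R$ and $r_l=4^{-l}$, and let $\delta>0$ be a small absolute constant. A *ladder* is a sequence of $C^\infty$ functions $G_0=0,G_1,\dots,G_M=G$ of $\alpha$ satisfying
$$|G_l-G|\le\delta r_l,\qquad\|DG_l\|\le\delta,\qquad\|D^2G_l\|\le\frac{\delta}{r_l},\qquad\|D^3G_l\|\le\frac{\delta}{r_lr_M}.\tag{2}$$
The values of $G_l$ approach those of $G$, but the gradients need not.

Fix a smooth cutoff $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $Q_l=\frac12(w-G_l)^2$ and $\chi_l=\chi((w-G_l)/r_l)$, and define
$$\mathcal L_1=Q_0+\sum_{l=0}^{M-1}\chi_l\,(Q_{l+1}-Q_l).\tag{3}$$
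The *level* of a point $(w,\alpha)$ is the number of $l\in\{1,\dots,M\}$ with $|w-G(\alpha)|\le3r_l$.

**Lemma 1.** *For small enough $\delta$, every ladder has the following properties.*

*(a) Near a point of level $l<M$, we have $\mathcal L_1=Q_l+\chi_l(Q_{l+1}-Q_l)$. Any ladder of the same length with the same $G_0,\dots,G_{l+1}$ near $\alpha$ gives the same $\mathcal L_1$ near this point. Near a point of level $M$, we have $\mathcal L_1=Q_M$.*

*(b) We have $w^*=G$ and $\|\nabla^2\mathcal L_1-\mathrm{diag}(1,0,\dots,0)\|\le0.01$. The Hessian is $4^M$-Lipschitz.*

Thus a query of level $l<M$ is answered from the values and gradients of $G_l$ and $G_{l+1}$ alone.

### 4.2. A Chain with a Masked Last Link

**Scalar functions.** Fix the following $C^\infty$ functions.

- $\Phi$ is odd, with $\Phi(t)=t$ on $[-4,4]$, $\Phi=5$ on $[6,\infty)$, $0\le\Phi'\le1$ and $|\Phi''|\le1$.
- $\Psi=\sin^2\vartheta$, where $\vartheta$ is nondecreasing, equals $0$ on $(-\infty,1]$ and equals $\pi/2$ on $[2,\infty)$.
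- $\psi_i(t)=\Psi\big(1+i(i+1)(t-3+1/i)\big)$ for $i\ge1$. This function rises from $0$ to $1$ on $[3-\frac1i,\,3-\frac1{i+1}]$.

**Coordinates.** The chain has $N=4^{l_0}$ links and $S\ge1$ scales $s_j=4^{-j}/\sqrt N$. Let $q\in\{1,N\}$, and split $x=\sqrt N\alpha$ into $N/q$ blocks $x_B\in\mathbb R^m$. Let $\lambda=1/100$ and $R=R_0\sqrt q$, where $R_0$ is a large absolute constant. Set
$$y_B=\frac{x_B}{\sqrt{1+\|x_B\|^2/R^2}},\qquad U(x)=\lambda R^2\sum_B\Big(\sqrt{1+\|x_B\|^2/R^2}-1\Big).$$
Then $\|y_B\|\le R$ and $\nabla U=\lambda y$. The outer loss contains no hidden information:
$$\mathcal L_2(w,\alpha)=\Phi(w)+\frac{c_0}{N}U(x),$$
where $c_0$ is a small absolute constant.

**Hidden data.** The data of link $k$ are a vector $u_k$ supported in one block, digits $b_k\in\{0,1\}^S$, and smooth *masks* $e_{k,1},\dots,e_{k,S}$. The masks are real functions of the same block of $y$. Each block serves $q$ links. The data are *admissible* if the $u_k$ are mutually orthogonal, $\|u_k\|\le2$, and
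$$\|D^ae_{k,j}\|\le\sqrt N\,s_j^{1-a}\qquad(a=0,1,2,3).\tag{4}$$

**Links.** Put $z_0=4$ and $z_k=\langle u_k,y\rangle$. The true link and its masked versions are
$$\ell_k=\Psi(z_{k-1}-2)\big(5+\Phi(z_k)\big)+\sum_{i\le S}b_{k,i}4^{-i}\psi_i(z_{k-1}),$$
$$\ell_{k,j}=\Psi(z_{k-1}-2)\big(5+\Phi(z_k)+e_{k,j}(y)\big)+\sum_{i\le j}b_{k,i}4^{-i}\psi_i(z_{k-1})\qquad(1\le j\le S).$$
We also set $\ell_{k,j}=0$ for $j\le0$, and $\ell_{k,S+1}=\ell_k$.

**Instances.** Let $M=l_0+S+1$. For $1\le k\le N$, the instance $\mathcal I_k$ has the inner loss (3) with $G_0=0$ and, for $1\le l\le M$,
$$G_l=-\frac{c_0}N\sum_{i\le k}\big[\ell_i+\pi_i(\ell_{i,l-l_0}-\ell_i)\big],\qquad\pi_i=\Psi(z_{i-1})\prod_{i\le i'<k}\big(1-\Psi(z_{i'})\big).\tag{5}$$
The weights $\pi_i$ select the last active link. The hard instance is $\mathcal I_N$, and the shorter ones are used in the analysis.

**Lemma 2.** *For suitable $R_0$ and $c_0$, the following hold.*

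*(a) For admissible data, (5) is a ladder, and $\mathcal I_k$ satisfies Assumptions 1 and 2 with $\rho=4^{S+1}N$.*

*(b) If in addition every $\|u_i\|\ge\frac12$, then in $\mathcal I_N$ we have $\|\nabla F\|\ge c_0\lambda/\sqrt N$ wherever $z_N<1$.*

*(c) For any data, the $k$-th summand of (5) equals $\ell_{k,l-l_0}$. For $k\ge2$, the instances $\mathcal I_k$ and $\mathcal I_{k-1}$ coincide near every point with $z_{k-1}<1$.*

To pass link $k$, an algorithm must find a point correlated with $u_k$. One route is to solve the inner problem so accurately that the mask disappears. Call a query to $\mathcal I_k$ *deep* if $z_{k-1}\ge3$ and its level is at least $M-1$. The digits make this route slow.

**Lemma 3.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Fix admissible data for $\mathcal I_k$, except that $b_k$ is uniformly random. A deterministic algorithm making $n_0\le c_1S$ queries makes a deep query with probability at most $0.01$.*

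The other route is to learn $u_k$ through the masks. We use two kinds. The *flat masks* are
$$e_{k,j}(y)=-s_j\Phi(\langle u_k,y\rangle/s_j).$$
They satisfy (4) when $\|u_k\|\le2$ and $N$ is large.

**Lemma 4.** *Take admissible data with flat masks, and let $\mathcal I_k^0$ be $\mathcal I_k$ with $u_k$ replaced by $0$. If a query is not deep for $\mathcal I_k^0$ and has $|\langle u_k,y\rangle|<s_S$, then both instances give the same response.*

Against randomized algorithms, our argument with flat masks needs a dimension exponential in $S$. The second kind works in polynomial dimension.

Let $q=1$, $m=N$ and $\mathcal H=L^2((\mathbb R/N\mathbb Z)^m)$. Fix an even smooth function $\varphi$ supported in $[-\frac12,\frac12]$ with $\int\varphi^2=1$. Define unit vectors $\phi_y\in\mathcal H$ by periodizing $t\mapsto\prod_i\varphi(t_i-y_i)$. Let $W$ be an isonormal process on $\mathcal H\otimes\mathcal H$, that is, a centered Gaussian process whose covariance is the inner product. Set
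$$\eta(y)=m^{-1/2}\,W(\phi_y\otimes\phi_y).$$
The *Gaussian masks* are $e_{k,j}(y)=\sigma s_j\,\eta_{k,j}(y/s_j)$, where the $\eta_{k,j}$ are independent copies of $\eta$. They are drawn once, as part of the instance.

**Lemma 5.** *There are absolute constants $c_2,c_3>0$ such that the following hold for large $N$ and $\sigma^2=c_3N/\log N$.*

*(a) Each Gaussian mask is smooth, and it satisfies (4) with probability at least $1-e^{-cN}$.*

*(b) Let $u\sim\mathcal N(0,I/m)$ be independent of the Gaussian masks $e_1,\dots,e_S$. A probe $(y,j)$ with $\|y\|\le R_0$ returns $\langle u,y\rangle$, $e_j(y)$ and $u+\nabla e_j(y)$. For any deterministic adaptive strategy with at most $c_2\sigma^2$ probes, all probes satisfy $|\langle u,y\rangle|<1$ with probability at least $0.99$.*

Combining these lemmas over $N\asymp\epsilon^{-2}$ links gives the main results.

**Theorem 1.** *There are absolute constants $c,\epsilon_0>0$ such that, under Assumptions 1 and 2, for $\epsilon\le\epsilon_0$, $p\ge1$, $d\ge\epsilon^{-4}$ and $\rho\in[\epsilon^{-3},\infty]$,*
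$$\mathsf R\ \ge\ c\,\epsilon^{-2}\min\Big\{\log\rho,\ \frac{\epsilon^{-2}}{\log(1/\epsilon)}+\log d\Big\}.$$

**Theorem 2.** *Under the same conditions, but requiring only $d\ge\epsilon^{-3}$,*
$$\mathsf D\ \ge\ c\,\epsilon^{-2}\min\{\log\rho,\ d\}.$$

For $\rho=\infty$, Theorem 1 also shows that no algorithm has a guarantee independent of the dimension.

### 4.3. Algorithms That Nearly Attain the Bounds

For moderate $\rho$, implicit differentiation is already optimal. For $\rho=\infty$, we apply Gaussian smoothing (Nesterov & Spokoiny, 2017) to a linearized form of the penalty estimator of Kwon et al. (2023). Jin et al. (2018) used smoothing in the same way to recover gradients from a uniformly close function. Jiang & Bolognani (2026) smooth a linearized response using function values.

**Algorithm 1: Smoothed hypergradient at $\alpha$**

1. Set $\nu=c\epsilon/d$ and $t=c\epsilon\nu$. Find $\hat w$ within $\nu$ of $w^*(\alpha)$, and put $a=\nabla_w\mathcal L_2(\hat w,\alpha)$.
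2. Repeat the following independently $\lceil C\epsilon^{-2}\rceil$ times.
   - Draw $\alpha'\sim\mathcal N(\alpha,\nu^2I)$.
   - Starting from $\hat w$, take $T=\lceil C\log(p/\epsilon)\rceil$ gradient steps of size $\frac14$ on $\mathcal L_1(\cdot,\alpha')$ to obtain $w'$. Do the same on $\mathcal L_1(\cdot,\alpha')+t\langle a,\cdot\rangle$ to obtain $w''$.
   - Record $[\nabla_\alpha\mathcal L_1(w'',\alpha')-\nabla_\alpha\mathcal L_1(w',\alpha')]/t$.
3. Add $\nabla_\alpha\mathcal L_2(\hat w,\alpha)$ to the mean of the records. Return the projection of the result onto the ball of radius $3$.

**Theorem 3.** *Under Assumptions 1 and 2, for $\epsilon\le\frac12$ and $\rho\in[1,\infty]$,*
$$\mathsf D\le C\epsilon^{-2}\min\Big\{\log\frac\rho\epsilon,\ d\log\frac d\epsilon\Big\},\qquad\mathsf R\le C\epsilon^{-2}\min\Big\{\log\frac\rho\epsilon,\ \epsilon^{-2}\log\frac p\epsilon+\log\frac d\epsilon\Big\}.$$
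*Full-batch iDARTS attains the first term of each minimum with $T=O(\log(\rho/\epsilon))$ and $K=O(\log(1/\epsilon))$.*

The deterministic upper bounds are standard and are included for comparison. Theorems 1 and 3 give the following at once.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\epsilon\le\epsilon_0$ and $d\ge\epsilon^{-4}$. Put $\rho_*=\exp(\epsilon^{-2}/\log(1/\epsilon))$.*

*(a) If $\epsilon^{-3}\le\rho\le\rho_*$, then $\mathsf R$ and $\mathsf D$ are both $\Theta(\epsilon^{-2}\log\rho)$, and full-batch iDARTS is optimal up to a constant.*

*(b) If $\rho\ge\rho_*$ and $d,p$ are polynomial in $1/\epsilon$, then $\mathsf R$ is $\Omega(\epsilon^{-4}/\log(1/\epsilon))$ and $O(\epsilon^{-4}\log(1/\epsilon))$.*

## 5. Conclusion

We studied which rates are possible when smoothness of the solution map replaces smoothness of the inner Hessian. In high dimension, the noise-free cost rises from about $\epsilon^{-2}$ to about $\epsilon^{-4}$ for randomized methods, and to about $d\epsilon^{-2}$ for deterministic ones. The hard instances have a scalar inner variable, so a better approximation of the inverse Hessian cannot help.

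These are worst-case instances, and we do not claim that supernets behave like them. By Theorem 3, any family that forces about $\epsilon^{-4}$ queries must allow an exponentially large $\rho$. The logarithmic gaps remain open. We have also not treated oracles that return $\nabla^2_{\alpha\alpha}\mathcal L_1$ or higher derivatives, which do not occur in (1).

## A. Proof

### Proof of Lemma 1

(a) Consider a point of level $l$, and let $\delta<\frac14$. For $j<l$,
$$|w-G_j|\le3r_l+\delta r_j<r_j,$$
so $\chi_j=1$ nearby. Now let $(G'_j)$ be any ladder as in the statement, possibly the original one. For $l<j<M$, we have $|G'_j-G'_{l+1}|\le2\delta r_{l+1}$ and $G'_{l+1}(\alpha)=G_{l+1}(\alpha)$. Hence
$$|w-G'_j|>(3-3\delta)r_{l+1}>2r_j,$$
and the $j$-th cutoff vanishes nearby. The sum (3) therefore telescopes to the stated formula for both ladders.

(b) Work near a point of level $l$, and put $r=r_l$. In rescaled variables, let
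$$A=w-G_l(r\alpha)/r,\qquad E=(G_l-G_{l+1})(r\alpha)/r,$$
with $E=0$ if $l=M$. By (a),
$$r^{-2}\mathcal L_1(rw,r\alpha)=\tfrac12A^2+\chi(A)\big(AE+\tfrac12E^2\big).$$
By (2), each of $\|\nabla A-(1,0,\dots,0)\|$, $\|D^2A\|$, $|E|$, $\|DE\|$ and $\|D^2E\|$ is at most $5\delta$. The third derivatives of $A$ and $E$ have norm at most $5\delta r/r_M$. Moreover, $|A|\le4$ at the point if $l\ge1$, while $A=w$ if $l=0$.

It follows that $\frac12A^2$ has Hessian $\mathrm{diag}(1,0,\dots,0)+O(\delta)$ and third derivative $O(\delta r/r_M)$. The second summand is supported where $|A|\le2$, and every term of its derivatives contains $E$ or a derivative of $E$. So it has Hessian $O(\delta)$ and third derivative $O(\delta r/r_M)$.

Undoing the scaling preserves the Hessian and divides the third derivative by $r$. This gives both bounds for small $\delta$. Finally, $(G(\alpha),\alpha)$ has level $M$, so $\partial_w\mathcal L_1$ vanishes there. Strong convexity gives $w^*=G$. $\square$

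### Proof of Lemma 2

Unless stated otherwise, derivatives are taken in $x$, and $\xi$ is a unit vector.

(a) *The unmasked chain.* For $a=1,2,3$ we have $\|D^ay_B\|\le CR^{1-a}$. So the maps from $x$ to $y$, to $z$ and to $\theta=(\vartheta(z_i))_i$ have derivatives of orders one to three bounded by $C$.

Since $|\psi_i^{(a)}|\le Ci^{2a}$, each link and its first three derivatives in $z$ are bounded by $C$. Let $h=\sum_{i\le k}\ell_i$. Each link involves two consecutive coordinates, so $|h|\le CN$, $\|D_z^2h\|\le C$ and $\|D_z^3h\|\le C$. All the scalar functions are nondecreasing and $5+\Phi\ge0$, so $0\le\partial h/\partial z_i\le C$.

Let $v_B=\sum_i(\partial h/\partial z_i)u_i$, summed over the links of block $B$. Then $\|v_B\|\le C_1\sqrt q$, with $C_1$ independent of $R_0$. For $a=2,3$, the only term of $\partial_\xi^ah$ that involves $\nabla_zh$ satisfies
$$\Big|\sum_B\langle v_B,\partial_\xi^ay_B\rangle\Big|\le\sum_BC\sqrt q\,R^{1-a}\|\xi_B\|^a\le C.$$
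Thus $\|Dh\|\le C\sqrt N$ and $\|D^2h\|,\|D^3h\|\le C$. As a function of $\alpha$, $G=-c_0h/N$ and its first two derivatives are therefore bounded by $Cc_0$. Its third derivative is bounded by $Cc_0\sqrt N\le Cc_0/r_M$.

*The weights.* We claim that
$$\sum_i|\partial_\xi^a\pi_i|\le C\qquad(a=0,1,2,3).\tag{6}$$
Consider independent trials $0,\dots,k-1$ with success probabilities $\Psi(z_i)=\sin^2\theta_i$. Then $\pi_i$ is the probability that trial $i-1$ is the last success. The probabilities of the individual outcomes are the squared entries of the unit vector $\omega(\theta)=\bigotimes_i(\cos\theta_i,\sin\theta_i)$. Hence any signed sum $\sum_i\pm\pi_i$ equals $\langle\omega,\Lambda\omega\rangle$ for a constant diagonal matrix with $\|\Lambda\|\le1$.

For a vector $\varepsilon$ of independent random signs,
$$\langle\omega(\theta),\omega(\theta')\rangle=\prod_i\cos(\theta_i-\theta_i')=\mathbb E\cos\langle\varepsilon,\theta-\theta'\rangle.$$
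Differentiating gives $\|\partial_\zeta^a\omega\|^2=\mathbb E\langle\varepsilon,\zeta\rangle^{2a}\le15$ for every unit direction $\zeta$ in $\theta$ and $a\le3$. The chain rule now bounds the derivatives of every signed sum by $C$, which proves (6).

*The masked chain.* For $1\le j\le S$, (4) and the bounds on $\psi_i$ give
$$\|D^a(\ell_{i,j}-\ell_i)\|\le C\sqrt N\,s_j^{1-a}\qquad(a\le3).$$
Here the omitted digits contribute at most $4^{-j}=\sqrt Ns_j$ for $a=0$, and at most $C$ for $a\ge1$. By (6) and $s_j\le1$, the same bound holds for $\sum_i\pi_i(\ell_{i,j}-\ell_i)$. For $l=l_0+j$ we have $r_l=s_j/\sqrt N$, and so
$$\|D_\alpha^a(G_l-G)\|\le Cc_0\,r_l^{1-a}.$$
For $1\le l\le l_0$, the differences $\ell_{i,l-l_0}-\ell_i$ equal $-\ell_i$. Then (6) gives $\|D_\alpha^a(G_l-G)\|\le Cc_0N^{a/2-1}$, and $r_l\ge1/N$. In all cases, (2) holds once $c_0$ is small.

Lemma 1(b) and (2) now give Assumption 2, with $4^M=4^{S+1}N$. Assumption 1 follows for small $c_0$ from $\|\nabla U\|\le\lambda R_0\sqrt N$, $\|D^2U\|\le\lambda$, $U\ge U(0)=0$ and $|G|\le\delta$.

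(b) Since $\Phi(G)=G$, we have $F=\frac{c_0}N(U-h)$. It suffices to show $\|\nabla(h-U)\|\ge\lambda$.

Let $i$ be the first index with $z_i<4$. Then $z_{i-1}\ge4$, so $\partial h/\partial z_i\ge\Phi'(z_i)$. In the block $B$ of link $i$,
$$Dy_B=\beta\,(I-y_By_B^\top/R^2),\qquad\beta=\sqrt{1-\|y_B\|^2/R^2}.$$
The gradient of $h-U$ in this block is therefore
$$\beta v_B-\lambda'y_B,\qquad\lambda'=\lambda+\beta\langle y_B,v_B\rangle/R^2.$$
Take $R_0\ge4(C_1+1)/\lambda$. Then $\lambda'\in[\lambda/2,3\lambda/2]$.

If $\|y_B\|\ge R/2$, this gradient has norm at least $(\lambda R_0/4-C_1)\sqrt q\ge1$. Otherwise $\beta\ge\frac12$, and its inner product with $u_i$ is
$$\beta\|u_i\|^2\,\partial h/\partial z_i-\lambda'z_i.$$
This is at least $\frac18-6\lambda\ge2\lambda$ if $z_i\ge-4$, and at least $2\lambda$ if $z_i<-4$. Since $\|u_i\|\le2$, the claim follows.

(c) In $\mathcal I_k$ we have $\pi_k=\Psi(z_{k-1})$, which equals $1$ when $z_{k-1}\ge2$. When $z_{k-1}\le2$, the link $\ell_k$ and all its masked versions vanish. This proves the first statement. If $z_{k-1}<1$, then in addition the extra factor $1-\Psi(z_{k-1})$ in the earlier weights equals $1$ nearby. This proves the second. $\square$

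### Proof of Lemma 3

Write $b=b_k$, and assume $n_0\ge1$. For a query of level $l$, let $\iota$ be the number of $i\in\{1,\dots,S\}$ with $z_{k-1}\ge3-\frac1{i+1}$. Define the *depth* of the query as
$$\nu=\min\{\iota,\max(l-l_0,0)\}.$$
Deep queries have depth $S$. By the *$\nu$-prefix* of $b$ we mean its first $\min(\nu+1,S)$ digits. We use two facts.

*(i) If a query has depth $\nu$ under $b$, then every string with the same $\nu$-prefix gives the same response.* This is clear for $\nu=S$. If $\nu=\iota<S$, then $\psi_i(z_{k-1})$ vanishes nearby for $i\ge\nu+2$, so the two ladders agree nearby. If $\nu<\iota$, then $l\le l_0+\nu$. By Lemma 2(c), the functions $G_0,\dots,G_{l+1}$ involve only the $\nu$-prefix, and Lemma 1(a) applies.

*(ii) The strings that give a fixed query depth $\nu$ have at most $C_2=2(6/c_0+2)$ distinct $\nu$-prefixes.* This is clear for $\nu=0$. For $\nu\ge1$, we have $|w-G|\le3\cdot4^{-\nu}/N$ and $\psi_i(z_{k-1})=1$ for $i\le\nu$. The later digits contribute between $0$ and $4^{-\nu}$ to $\ell_k$. So the integer $\sum_{i\le\nu}b_i4^{\nu-i}$ lies in a fixed interval of length $6/c_0+1$. This integer determines the first $\nu$ digits, and the next digit has two possible values.

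Let $\nu_t$ be the largest depth among the first $t$ queries. Fix a sequence $\nu_1\le\dots\le\nu_{n_0}$. We claim that the strings producing it have at most $C_2^t$ distinct $\nu_t$-prefixes. For $t=1$ this is (ii). For $t>1$, by (i), strings with a common $\nu_{t-1}$-prefix lead to the same $t$-th query. If $\nu_t=\nu_{t-1}$, the count does not grow. Otherwise that query has depth $\nu_t$, and by (ii) the count grows by a factor of at most $C_2$.

There are $\binom{S+n_0}{n_0}$ such sequences. Hence the number of strings with $\nu_{n_0}=S$ is at most
$$\binom{S+n_0}{n_0}C_2^{n_0}\le(2eC_2S/n_0)^{n_0}\le2^{S/2},$$
provided $c_1$ is small. Since $S\ge1/c_1$, the probability of a deep query is at most $2^{-S/2}\le0.01$. $\square$

### Proof of Lemma 4

Near the query, $\Phi(z_k)+e_{k,j}(y)=0$ for all $1\le j\le S$ in both instances. By Lemma 2(c), the functions $G_0,\dots,G_{M-1}$ agree nearby. If $z_{k-1}<3$, then $\Psi(z_{k-1}-2)$ vanishes nearby, so $G_M$ agrees too. Otherwise the level of the query in $\mathcal I_k^0$ is at most $M-2$, and Lemma 1(a) applies. $\square$

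### Proof of Lemma 5

(a) The field $\eta$ is stationary on a torus and has a smooth covariance. Its Fourier coefficients thus have rapidly decaying variances, and it has a $C^\infty$ version.

Let $\xi$ be a unit vector. Parseval's identity gives $\|\partial_\xi^a\phi_y\|^2=\mathbb E\langle\xi,\omega\rangle^{2a}$, where the $\omega_i$ are independent and symmetric with $\mathbb E\omega_i^{2a}=\int(\varphi^{(a)})^2$. For $a\le4$, the inequalities of Khintchine and Jensen give
$$\mathbb E\langle\xi,\omega\rangle^{2a}\le C\,\mathbb E\Big(\sum_i\xi_i^2\omega_i^2\Big)^a\le C\,\mathbb E\omega_1^{2a}\le C.$$
For $a\le3$, consider the Gaussian process $\partial_\xi^a\eta(y)$, indexed by $y\in[0,N]^m$ and unit $\xi$. Its variance is at most $C/m$. Its $L^2$ increments are at most $Cm^{-1/2}$ times the Euclidean distance. For $t\le1$, its index set can be covered by $(CN^2/t)^{2m}$ Euclidean balls of radius $t$.

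We use two standard facts about a continuous centered Gaussian process on a compact set (Adler & Taylor, 2007). Dudley's inequality bounds its expected supremum by $C\int_0^\infty\sqrt{\log n(t)}\,dt$, where $n(t)$ is the covering number in the $L^2$ metric. The Borell–TIS inequality says that the supremum exceeds its mean by $1$ with probability at most $e^{-1/(2v)}$, where $v$ is the largest variance.

Our process has $L^2$ diameter at most $Cm^{-1/2}$, so its expected supremum is at most
$$Cm^{-1/2}\int_0^1\sqrt{2m\log(CN^2/t)}\,dt\le C\sqrt{\log N}.$$
The same holds for its negative. Therefore, with probability at least $1-e^{-cN}$, we have $\|D^a\eta\|\le C\sqrt{\log N}$ everywhere for all $a\le3$. This gives (4) for small $c_3$.

(b) *Fixed probes.* First fix the probes $(y_i,j_i)$ for $i\le n$, where $n\le c_2\sigma^2<N$. We show that the conditional covariance $\Sigma$ of $u$ given the answers satisfies
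$$\operatorname{tr}\Sigma\ge1-3n/\sigma^2.\tag{7}$$

In each coordinate, the supports of the functions $\phi_{y_i/s_{j_i}}$ lie in $n$ closed arcs of length $1$. These arcs do not cover a circle of length $N$. Cut each circle at an uncovered point, and identify the torus with a box in $\mathbb R^m$. Let $\bar y_i$ be the representative of $y_i/s_{j_i}$ in this box. Let $V$ be the orthogonal complement of all the $y_i$ and $\bar y_i$, so that $\dim V\ge m-2n$.

Let $\Pi_j$ be the orthogonal projection in $\mathcal H$ onto the span of $\{\phi_{\bar y_i}:j_i=j\}$, and let $\Pi_j^\perp=I-\Pi_j$. For a unit vector $v\in V$, let $X_v$ be multiplication by the function $t\mapsto\langle v,t\rangle$ on the box. Define the finite-rank operator
$$A_{v,j}=X_v-\Pi_j^\perp X_v\Pi_j^\perp=X_v\Pi_j+\Pi_jX_v\Pi_j^\perp.$$
Since $\varphi$ is even, for $y$ near $\bar y_i$ and $j=j_i$ we have
$$\langle\phi_y,A_{v,j}\phi_y\rangle=\langle v,y\rangle-\langle\Pi_j^\perp\phi_y,\,X_v\Pi_j^\perp\phi_y\rangle.\tag{8}$$
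The last term is $O(\|y-\bar y_i\|^2)$, because $\Pi_j^\perp\phi_{\bar y_i}=0$. So the function (8) has value $0$ and gradient $v$ at $\bar y_i$.

Next we bound the size of these operators. In Hilbert–Schmidt norm, $\|A_{v,j}\|_{\rm HS}^2\le2\|X_v\Pi_j\|_{\rm HS}^2$. As $v$ ranges over an orthonormal basis of $V$, the operator $\sum_vX_v^2$ is multiplication by $\|P_Vt\|^2$, where $P_V$ projects onto $V$. On the support of $\phi_{\bar y_i}$,
$$\|P_Vt\|^2=\|P_V(t-\bar y_i)\|^2\le m/4.$$
Every function in the range of $\Pi_j$ vanishes outside these supports. Hence
$$\sum_v\sum_j\|A_{v,j}\|_{\rm HS}^2\le2\cdot\frac m4\sum_j\operatorname{rank}\Pi_j\le\frac{nm}2.\tag{9}$$

Let $W_j$ be the process defining $e_j$, and identify $\mathcal H\otimes\mathcal H$ with the Hilbert–Schmidt operators. Then $(\sqrt m\,u,W_1,\dots,W_S)$ is one isonormal process on $\mathbb R^m\oplus(\mathcal H\otimes\mathcal H)^S$. Each scalar answer is the value of this process at a fixed vector. The vector
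$$\kappa_v=(v,\,-A_{v,1}/\sigma,\,\dots,\,-A_{v,S}/\sigma)$$
is orthogonal to all of these vectors, as we check for each type of answer:

- For $\langle u,y_i\rangle$, the inner product is $m^{-1/2}\langle v,y_i\rangle=0$.
- For $e_{j_i}(y_i)$, it is a multiple of the value of (8) at $\bar y_i$, which is $0$.
- For the coordinates of $u+\nabla e_{j_i}(y_i)$, the inner products form the vector $m^{-1/2}(v-v)=0$.

The conditional variance of $\sqrt m\langle u,v\rangle$ is the squared distance from $(v,0)$ to the span of these vectors. Consequently,
$$m\,v^\top\Sigma v\ge\frac{\langle(v,0),\kappa_v\rangle^2}{\|\kappa_v\|^2}\ge1-\sigma^{-2}\sum_j\|A_{v,j}\|_{\rm HS}^2.$$
Summing over the basis and using (9) gives $\operatorname{tr}\Sigma\ge1-2n/m-n/(2\sigma^2)$. Since $\sigma^2\le m$, this proves (7).

*Adaptive probes.* Each probe is a function of the earlier answers. Conditioning on one answer at a time shows that the conditional law given a transcript is the same as if its probes had been fixed in advance. So at every step $u$ is conditionally Gaussian with covariance at most $I/m$, and the final covariance satisfies (7).

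Let $\hat u_i$ be the conditional mean after $i$ answers. This is a martingale with
$$\mathbb E\|\hat u_n\|^2=1-\mathbb E\operatorname{tr}\Sigma\le3n/\sigma^2.$$
By Doob's inequality, $\max_i\|\hat u_i\|<1/(2R_0)$ except with probability $12R_0^2c_2$. By the Gaussian tail bound, $|\langle u-\hat u_{i-1},y_i\rangle|<\frac12$ for all $i$ except with probability $2ne^{-m/(8R_0^2)}$. For small $c_2$ and large $N$, these two probabilities sum to at most $0.01$. Outside the two exceptional events, every probe has $|\langle u,y_i\rangle|<1$. $\square$

### Proof of Theorem 1

*Parameters.* Let $N$ be the largest power of $4$ with $c_0\lambda/\sqrt N>\epsilon$. Then $c\epsilon^{-2}\le N\le\epsilon^{-2}\le\rho^{2/3}$. We always take $S\le\frac1{12}\log\rho$, so $4^{S+1}N\le\rho$ for small $\epsilon$.

Surplus outer coordinates do not enter the losses. Surplus inner coordinates $w'$ enter only through a term $\frac12\|w'\|^2$ in $\mathcal L_1$. We count the output as a last query. By Lemma 2(b), it suffices to keep $z_N<1$ at all queries.

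Take $q=1$, and draw the data of different links independently. Let $u_k\sim\mathcal N(0,I/m)$ in block $k$, and let $b_k$ be independent and uniform. We treat two cases together.

- **Gaussian case.** Use independent Gaussian masks, with $m=N$, $S=\lfloor\frac1{12}\min\{\log\rho,N\}\rfloor$ and $n_0=\lfloor\min\{c_1S,c_2\sigma^2/3\}\rfloor$. This uses $N^2\le d$ coordinates.
- **Flat case,** used only if $d\ge N^4$. Use flat masks, with $m=\lfloor d/N\rfloor$, $S=\lfloor\frac1{12}\min\{\log\rho,\log d\}\rfloor$ and $n_0=\lfloor c_1S\rfloor$. Here $ms_S^2\ge d/(2N^216^S)\ge d^{1/4}/2$.

In both cases $n_0\ge1$ for small $\epsilon$. We show that $n=Nn_0/2$ queries do not suffice.

Let $\mathcal G$ be the event that the data are admissible and every $\|u_k\|\ge\frac12$. Each $\|u_k\|$ lies in $[\frac12,2]$ except with probability $e^{-cm}$. With Lemma 5(a) and a union bound, this gives $\mathbb P(\mathcal G)\ge0.99$.

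*Coupled runs.* Fix the seed of the algorithm. Let *run $k$* be its run of $n$ queries on $\mathcal I_k$. This run depends only on the data of links $1,\dots,k$. Let $\tau_k$ be the first time in run $k$ at which $z_k\ge1$, or $\infty$ if there is none. Put $\tau_0=1$. By Lemma 2(c), runs $k-1$ and $k$ have the same responses before time $\tau_{k-1}$, and the same queries up to and including that time.

Let $\mathcal E$ be the event that, for every $k\ge2$, all queries of run $k-1$ have $z_k<1$. That run is independent of $u_k$, so
$$\mathbb P(\mathcal E^c)\le Nn\,e^{-m/(2R_0^2)}\le0.01.$$
On $\mathcal E$ we have $\tau_0\le\tau_1\le\dots\le\tau_N$.

*One link.* Call link $k$ *fast* if $\tau_{k-1}\le\tau_k<\tau_{k-1}+n_0$. We claim that
$$\mathbb P(\mathcal G\text{ holds and link }k\text{ is fast})\le0.02.\tag{10}$$
Condition on admissible data for the earlier links with $\tau_{k-1}<\infty$. This fixes $\tau_{k-1}$ and the preceding transcript, and it leaves the law of the data of link $k$ unchanged. The next $n_0$ queries, starting at time $\tau_{k-1}$, are made by a deterministic algorithm. If the run ends sooner, we repeat its last query.

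In the Gaussian case, condition first on $u_k$ and the masks. By Lemma 3, the probability that the data are admissible and one of these queries is deep is at most $0.01$.

Now condition on $b_k$ instead, and simulate these queries with the probes of Lemma 5(b). One probe gives $z_k$, and hence $G(\alpha)$ and the level $l$. Stop if the query is deep or $|z_k|\ge1$. Otherwise there are two possibilities.

- If $z_{k-1}<3$, the response does not involve $u_k$ or its masks.
- If $z_{k-1}\ge3$, then $l\le M-2$. By Lemma 2(c), $G_l$ and $G_{l+1}$ involve the unknown data locally only through $\langle u_k,y\rangle+e_{k,j}(y)$, for at most two values of $j$. Two more probes give their values and gradients. We answer with the formula of Lemma 1(a).

For admissible data, the simulation reproduces the true queries up to and including the one at which it stops. It uses at most $3n_0\le c_2\sigma^2$ probes. By Lemma 5(b), it meets a query with $|z_k|\ge1$ with probability at most $0.01$. Adding the two probabilities gives (10).

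In the flat case, run the same deterministic algorithm for $n_0$ queries on $\mathcal I_k^0$. By Lemma 3, no query is deep except with probability $0.01$. These queries are independent of $u_k$. So they all satisfy $|\langle u_k,y\rangle|<s_S$, except with probability
$$2n_0\,e^{-ms_S^2/(2R_0^2)}\le0.01.$$
When both properties hold and the data are admissible, Lemma 4 shows that the queries on $\mathcal I_k$ are the same. This again gives (10).

*All links.* By (10) and Markov's inequality, the probability that $\mathcal G$ holds and at least $N/2$ links are fast is at most $0.04$. On $\mathcal E$, if $\tau_N\le n$, then the gaps $\tau_k-\tau_{k-1}$ are nonnegative and sum to less than $Nn_0/2$. More than $N/2$ links are then fast. Hence
$$\mathbb P(\mathcal G\text{ holds and }\tau_N=\infty)\ge0.94.$$
Averaging over the seed yields one fixed instance in $\mathcal G$ on which the algorithm fails with probability at least $0.94$.

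The Gaussian case thus gives $\mathsf R\ge cN\min\{\log\rho,N/\log N\}$. If $d\ge N^4$, the flat case gives $\mathsf R\ge cN\min\{\log\rho,\log d\}$. If $d<N^4$, this second bound follows from the first. Taking the larger of the two proves the theorem. $\square$

### Proof of Theorem 2

Choose $N$ as above. Take $q=N$, $m=d$ and flat masks, with $S=\lfloor\frac1{12}\min\{\log\rho,d\}\rfloor$ and $n_0=\lfloor c_1S\rfloor$. Fix a deterministic algorithm. By induction on $k$, we choose digits and orthonormal vectors so that its first $kn_0$ queries on $\mathcal I_k$ have $z_k<1$.

Suppose links $1,\dots,k-1$ have been chosen. By Lemma 2(c), the first $(k-1)n_0$ queries and responses on $\mathcal I_k$ and $\mathcal I_k^0$ do not depend on the data of link $k$. By Lemma 3, we can choose $b_k$ so that none of the next $n_0$ queries on $\mathcal I_k^0$ is deep.

Consider the subspace orthogonal to $u_1,\dots,u_{k-1}$ and to the points $y$ of those $n_0$ queries. Its dimension is at least $d-N-n_0\ge d/2$. For a uniformly random unit vector $u$ in it and any $\|y\|\le R$, the spherical cap bound gives
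$$\mathbb P(\langle u,y\rangle\ge1)\le e^{-d/(4R_0^2N)}.$$
There are at most $d^2$ earlier queries, and $N\le d^{2/3}$. For small $\epsilon$, a union bound therefore yields a unit vector $u_k$ in the subspace with $z_k<1$ at all earlier queries.

At the next $n_0$ queries on $\mathcal I_k^0$, we have $\langle u_k,y\rangle=0$. By Lemma 4, the algorithm makes the same queries on $\mathcal I_k$. This completes the induction. For $k=N$, Lemma 2(b) shows that none of the first $Nn_0$ queries is $\epsilon$-stationary. $\square$

### Proof of Theorem 3

*Outer loop.* By the chain rule, $\|\nabla F\|\le2\sqrt2$ and $\nabla F$ is $6$-Lipschitz. So for any vector $g$,
$$F(\alpha-g/6)\le F(\alpha)-\tfrac1{12}\|\nabla F(\alpha)\|^2+\tfrac1{12}\|g-\nabla F(\alpha)\|^2.$$
Suppose that each estimate $g$ has root-mean-square error at most $\epsilon/10$. Over $\lceil72\epsilon^{-2}\rceil$ steps from $\alpha=0$, the average of $\mathbb E\|\nabla F\|^2$ is then at most $\epsilon^2/6+\epsilon^2/100$. By Markov's inequality, a uniformly chosen iterate succeeds with probability at least $2/3$. If the estimates are deterministic, the iterate with the smallest $\|g\|$ has $\|\nabla F\|\le0.63\epsilon$.

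All the estimates below have norm at most $3$, so each outer step moves $w^*$ by at most $\frac12$. Inner gradient steps of size $\frac14$ contract the distance to the minimizer by a factor $\frac78$. With warm starts, inner accuracy $\nu\le\frac12$ therefore costs $O(\log(1/\nu))$ queries. It remains to construct the estimates.

*Implicit gradients.* Evaluate (1) within distance $\nu$ of $w^*(\alpha)$, replacing the inverse by $\frac14\sum_{k=0}^K(I-\frac14\nabla^2_{ww}\mathcal L_1)^k$. The error is at most $C\rho\nu+C(7/8)^K$. Taking $\nu=c\epsilon/\rho$ gives the stated $T$ and $K$.

*Finite differences.* Use forward differences of $F$ in each coordinate with step $c\epsilon/\sqrt d$. Compute each value to accuracy $c^2\epsilon^2/d$. The error is at most $5c\epsilon$, and the cost is $O(d\log(d/\epsilon))$ queries.

*Algorithm 1.* Since $\|\hat w-w^*(\alpha)\|\le\nu$,
$$\big\|\nabla F(\alpha)-\nabla_\alpha\mathcal L_2(\hat w,\alpha)-Dw^*(\alpha)^\top a\big\|\le4\nu.\tag{11}$$
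Let $w_t(\alpha')$ minimize $\mathcal L_1(\cdot,\alpha')+t\langle a,\cdot\rangle$, and define
$$P(\alpha')=\frac{\mathcal L_1(w_t(\alpha'),\alpha')+t\langle a,w_t(\alpha')\rangle-\mathcal L_1(w^*(\alpha'),\alpha')}{t}.$$
Strong convexity and $\|a\|\le2$ give $\|w_t-w^*\|\le4t$ and $|P-\langle a,w^*\rangle|\le4t$. By the envelope theorem,
$$\nabla P(\alpha')=\frac{\nabla_\alpha\mathcal L_1(w_t(\alpha'),\alpha')-\nabla_\alpha\mathcal L_1(w^*(\alpha'),\alpha')}{t},\qquad\text{so}\quad\|\nabla P\|\le8.$$

Write $\alpha'=\alpha+\nu\xi$ with $\xi\sim\mathcal N(0,I)$, and let $E=P-\langle a,w^*\rangle$. Gaussian integration by parts gives
$$\|\mathbb E\nabla E(\alpha')\|=\frac{\|\mathbb E[\xi\,E(\alpha')]\|}{\nu}\le\frac{4t}\nu,$$
where the inequality follows by pairing with a unit vector. Since $Dw^*$ is $1$-Lipschitz,
$$\|\mathbb E\nabla P(\alpha')-Dw^*(\alpha)^\top a\|\le4t/\nu+2\nu\sqrt d.\tag{12}$$

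To bound the error of the inner solves, note that
$$\|w^*(\alpha')-w^*(\alpha)\|\le\nu\|Dw^*(\alpha)\xi\|+\tfrac12\nu^2\|\xi\|^2.$$
The Jacobian has Frobenius norm at most $\sqrt p$, and $\nu d\le1$. So both solves start at root-mean-square distance at most $C\nu\sqrt p$ from their targets. Each record is therefore within $C(7/8)^T\nu\sqrt p/t$ of $\nabla P(\alpha')$ in root mean square.

Choose the constant $c$ in Algorithm 1 so that the right sides of (11) and (12) sum to at most $\epsilon/30$. Then choose $C$ so that the solver error is at most $\epsilon/30$, and so that the sampling error $8/\sqrt{\lceil C\epsilon^{-2}\rceil}$ is at most $\epsilon/30$. The final projection cannot increase the error, so the total is at most $\epsilon/10$. Each estimate costs $O(\log(d/\epsilon)+\epsilon^{-2}\log(p/\epsilon))$ queries, as required. $\square$
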